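# On the Sharp Conditional Variance of Mini-Batch Sinkhorn Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow models are often trained on noise/data pairs obtained by solving optimal transport (OT) between two batches of $n$ points. The quality of these pairs can be measured by the variance of the data given the noise. Zhang, Mousavi-Hosseini, Klein and Cuturi gave a lower bound of order $n^{-2/r}$ on this variance for data of intrinsic dimension $r$. We show that, with Gaussian noise, the worst-case variance of the Hungarian and Sinkhorn couplings is polynomially larger, whatever the regularization $\varepsilon$. It is at least $n^{-2/(r+2)}$ on smooth $r$-manifolds ($r\ge2$), up to logarithms. On general $r$-dimensional sets ($r\ge1$) the exponent drops to $1/(r+1)$ as the ambient dimension grows. Both exponents are sharp: a tuned Sinkhorn coupling attains them for every distribution on such a set, with no regularity of the Monge map and no dependence on the ambient dimension. We also prove two lower bounds that hold distribution by distribution, one in terms of the entropy of the coupling and one, with the exact constant, in terms of $\varepsilon$.

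## 1 Introduction

Flow matching [Lipman et al., 2023] regresses a velocity field on segments joining a noise point $X_0$ to a data point $X_1$. When $X_1$ is a function of $X_0$, one Euler step of the fitted field generates the data exactly. In general, $\mathbb E\operatorname{Var}(X_1\mid X_0)$ is the smallest possible regression loss at time zero, and it bounds the squared Wasserstein error of that step. To get better pairs, Pooladian et al. [2023] and Tong et al. [2024] match batches of noise and data with an OT solver.

**The variance of Batch-OT.** Zhang et al. [2025, Proposition 2] argue for very large batches with a lower bound $cn^{-2/r}$ on this variance. Their bound concerns every rule that pairs two batches. It therefore uses nothing about OT, and it does not involve $\varepsilon$. It comes with no upper bound.

**Known rates.** For finitely supported targets, Boïté et al. [2026] bound the distance from the averaged batch plan to the optimal plan, and Jeon [2026] finds its exact asymptotics. Chen and Levine [2026] compare batch Sinkhorn couplings with independent pairing and study their large-batch limit. Kato and Wang [2026] estimate the Monge map with squared error $n^{-2/d}$, for $d>4$, when its potential is smooth and strongly convex. That hypothesis fails for Gaussian noise and lower-dimensional data. Rates of order $1/n$ for the bias of entropic OT are known with a constant exponential in $1/\varepsilon$ [Rigollet and Stromme, 2022]. Polynomial constants are known under regularity assumptions on the marginals [Stromme, 2023; González-Sanz et al., 2026]; the latter work obtains $\varepsilon^{-(4d+2)}/n$ for Lipschitz costs. These results do not determine the variance for general $r$-dimensional data.

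**Is $2/r$ the right exponent?** For $r>4$ it is right for the best conceivable rule. It is not right for OT. Our contributions are:

- We construct $r$-dimensional distributions on which Hungarian and Sinkhorn couplings, for all $\varepsilon$, have variance polynomially larger than $n^{-2/r}$ (Theorem 4).
- We prove matching upper bounds (Theorem 5), which identify the worst-case exponents $2/(r+2)$ and $1/(r+1)$. They rest on a new bound for the bias of entropic OT with a log-concave source (Theorem 7).
- For every rule, we replace $n$ by $n^{1-\mathcal E}$ in the lower bound, where $\mathcal E$ is the renormalized entropy (Proposition 1).
- For Sinkhorn couplings, we show that the variance is at least $\varepsilon\,\mathbb E\langle X_0,X_1\rangle$, and that this is asymptotically exact (Proposition 3 and Corollary 6).

## 2 Background Material on Batch Couplings and Entropic OT

**Batch couplings.** Draw independent batches $x_1,\dots,x_n\sim\mu_0$ and $y_1,\dots,y_n\sim\mu_1$ in $\mathbb R^d$, where $n\ge2$ and both laws have finite second moments. A *rule* maps the batches measurably to a nonnegative matrix $\mathbf P$ whose rows and columns sum to $1/n$. Sample $(i,j)\sim\mathbf P$ and let $\pi_n$ be the law of $(X_0,X_1)=(x_i,y_j)$. We study
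$$V(\pi_n):=\mathbb E\operatorname{Var}(X_1\mid X_0)=\mathbb E\|X_1-\mathbb E[X_1\mid X_0]\|^2 .$$

Let $H(\mathbf P)=-\sum P_{ij}\log P_{ij}\in[\log n,2\log n]$. The mean *renormalized entropy* of Zhang et al. [2025] is $\mathcal E=\mathbb EH(\mathbf P)/\log n-1\in[0,1]$.

The *Sinkhorn rule* [Cuturi, 2013] maximizes $\sum P_{ij}\langle x_i,y_j\rangle+\varepsilon H(\mathbf P)$. The case $\varepsilon=0$ is the Hungarian rule. When $\mu_0$ is the standard Gaussian $\gamma$, we write $V_{n,\varepsilon}$ for the variance of this rule. We write $M(\mu_1)$ for the maximum of $\mathbb E\langle X_0,X_1\rangle$ over all couplings of $\gamma$ and $\mu_1$.

**Entropic OT.** For compactly supported $\alpha,\nu$ and $\varepsilon>0$, we measure the entropic cost in units of $\varepsilon$:
$$\mathrm{OT}(\alpha,\nu):=\min_\pi\Big\{\mathrm{KL}(\pi\|\alpha\otimes\nu)-\!\int\!\tfrac{\langle x,y\rangle}\varepsilon\,d\pi\Big\}=\max_{f,g}\Big\{\alpha(f)+\nu(g)+1-\!\iint\! e^{\langle x,y\rangle/\varepsilon+f(x)+g(y)}d\alpha\,d\nu\Big\}.$$
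The minimum is over couplings of $\alpha$ and $\nu$. The minimizer has density $e^{\langle x,y\rangle/\varepsilon+f+g}$, and one may take $g(y)=-\log\int e^{\langle x,y\rangle/\varepsilon+f}d\alpha$ for all $y$ [Feydy et al., 2019]. It follows that $\mathrm{OT}(\alpha,\cdot)$ is convex and Lipschitz for $W_1$.

**Intrinsic dimension.** The first assumption, that of Zhang et al. [2025], says that the dimension is at least $r$. The second says that it is at most $r$.

**Assumption A.** For independent $Y,Y'\sim\mu_1$ and all $t>0$, $\ \mathbb P(\|Y-Y'\|\le t)\le C_0t^r$.

**Assumption B.** $\mu_1$ is supported on a compact subset $K$ of the unit ball, and one of the following holds.

- **(R)** *Rough case.* For each $t\in(0,2]$, $K$ is covered by at most $(A/t)^r$ sets of diameter at most $t$. We then put $s=\max(1,r)$.
- **(M)** *Manifold case.* $K$ is covered by at most $A$ images $f([0,1]^r)$ of $C^3$ maps whose first three derivatives have operator norm at most $A$. We then put $s=\max(1,r/2)$.

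## 3 Sharp Variance Bounds in Batch Size and Regularization

All proofs are in the Appendix.

**Arbitrary Rules.** A blurred coupling obeys the lower bound of a smaller batch.

**Proposition 1.** *Under Assumption A, every rule satisfies*
$$V(\pi_n)\ge \frac r{4e}\big(C_0\Gamma(1+r/2)\big)^{-2/r}\,n^{-2(1-\mathcal E)/r}.$$
*Moreover, $\mu_0\{x:\operatorname{Var}(X_1\mid X_0=x)\le v\}\le2C_0n(4v)^{r/2}$ for all $v>0$.*

Zhang et al. [2025] state their bound at every point $x$. Under Assumption A alone, an exceptional set is necessary; their proof estimates a minimal distance where its square is needed. Indeed, let $\mu_1$ have density proportional to $\|y\|^{a-r}$ on the unit ball of $\mathbb R^r$, with $r/2<a<r$. This density is square integrable, so Assumption A holds. Pairing points by the rank of their norm gives variance $O(n^{-2/a})=o(n^{-2/r})$ at $x=0$. We therefore work with the average $V$.

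The next result identifies the best rule up to a factor of four. Let $\hat\mu_1,\hat\mu_1'$ be the empirical measures of two independent data batches.

**Proposition 2.** *If $\mu_0$ has no atoms, then*
$$\tfrac14\mathbb EW_2^2(\hat\mu_1,\hat\mu_1')\le\inf_{\rm rules}V(\pi_n)\le\mathbb EW_2^2(\hat\mu_1,\hat\mu_1').$$

Under Assumption B with $r>4$, the right side is $O(n^{-2/r})$ [Weed and Bach, 2019]. In that range, a better exponent can only come from the structure of OT.

**The Price of Regularization.** From here on $\mu_0=\gamma$.

**Proposition 3.** *For every $\mu_1$ in the unit ball, every $n\ge2$ and every $\varepsilon>0$,*
$$V_{n,\varepsilon}\ge\varepsilon\,\mathbb E\langle X_0,X_1\rangle\ge c\operatorname{Var}(\mu_1)\min(\varepsilon,1),$$
*where $c>0$ is universal.*

**A Stronger Curse of Dimensionality.** Our main lower bound holds for all $\varepsilon$ at once.

**Theorem 4.** *Let $r>1$, let $p\ge r$ be an integer with $s_0:=rp/(r+p)>1$, and let $d\ge p+1$. There are $C_0,A,c>0$, depending only on $r$ and $p$, with the following property. For every large $n$, some $\mu_1$ on $\mathbb R^d$ satisfies Assumptions A and B(R), and also B(M) if $p=r$, and has*
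$$\inf_{\varepsilon\ge0}V_{n,\varepsilon}\ \ge\ \frac{c\,n^{-1/(s_0+1)}}{\log^2n}.$$

The exponent equals $2/(r+2)$ when $p=r$, and tends to $1/(r+1)$ as $p\to\infty$. The distribution places a light sheet between two heavy sheets. The light sheet is sampled so sparsely that its points are missing from most locations in any given batch. OT matches them only locally, so the noise cannot predict when it will be sent to that sheet.

**A Matching Upper Bound.** The next theorem requires neither a density nor a continuous Monge map.

**Theorem 5.** *Under Assumption B, for all $n\ge2$ and $0<\varepsilon\le1$,*
$$\sqrt{V_{n,\varepsilon}}\le\sqrt{\varepsilon M(\mu_1)}+C\sqrt{\frac{(\log n)^{3+s/2}}{n\,\varepsilon^{s}}},$$
*and $M(\mu_1)\le C$, where $C$ depends only on $A$ and $r$.*

**Corollary 6.**

1. *Let $d\ge r+1$, and let $\mu_1$ range over the laws satisfying Assumptions A and B(M), with $C_0,A$ large enough in terms of $r$. Up to powers of $\log n$, both $\sup_{\mu_1}\inf_\varepsilon V_{n,\varepsilon}$ and $\inf_\varepsilon\sup_{\mu_1}V_{n,\varepsilon}$ are of order $n^{-\min\{1/2,\,2/(r+2)\}}$.*
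2. *Under B(R), a tuned $\varepsilon$ gives $V_{n,\varepsilon}\le n^{-\min\{1/2,\,1/(r+1)\}}$ up to such factors. No larger exponent is valid in all ambient dimensions, even under Assumption A.*
3. *For each fixed $\mu_1$ satisfying Assumption B, $V_{n,\varepsilon}/\varepsilon\to M(\mu_1)$ whenever $\varepsilon\to0$ and $n\varepsilon^{s+1}/(\log n)^{3+s/2}\to\infty$.*

The upper bounds in the first two parts use $\varepsilon=n^{-1/(s+1)}$.

**The Bias of Entropic OT.** Theorem 5 follows from an estimate valid for any log-concave source. For compact $\Omega,K\subset\mathbb R^d$, let $\mathcal N(\eta)$ be the least number of Borel sets covering $\Omega\times K$ such that
$$\langle x-x',y-y'\rangle\le\eta\quad\text{whenever $(x,y)$ and $(x',y')$ lie in the same set.}$$

**Theorem 7.** *Let $\mu$ have a log-concave density on a compact convex set $\Omega$, and let $\nu$ be any probability measure on $K$. Suppose that $\Lambda\ge2$, $s\ge1$, and $\mathcal N(R\varepsilon)\le\max\{1,(\Lambda/R)^s\}$ for all $R\ge1$. Let $\pi$ be the entropic plan of $(\mu,\nu)$, let $\pi_n$ be their batch Sinkhorn coupling, and let $\hat\mu,\hat\nu$ be the empirical measures of the batches. Then, with a universal $C$,*
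$$\mathrm{KL}(\pi_n\|\pi)\le\mathbb E\,\mathrm{OT}(\hat\mu,\hat\nu)-\mathrm{OT}(\mu,\nu)\le \frac{C\Lambda^s\log^3(n\Lambda)}n .$$

### Conclusion

The bound $n^{-2/r}$ asks for about $v^{-r/2}$ points per batch to reach variance $v$. For $r\ge2$, the worst-case requirement of OT couplings is $v^{-1-r/2}$ on manifolds, up to logarithms, and it approaches $v^{-1-r}$ on rough sets in high ambient dimension. A tuned Sinkhorn coupling needs no more than this.

**Limitations.** The distribution in Theorem 4 depends on $n$, so that theorem is a worst-case statement. For the Hungarian rule we prove the lower bound only, since Theorem 5 degenerates as $\varepsilon\to0$. We treat exact Sinkhorn solutions with a deterministic $\varepsilon$, and we have not optimized the logarithms.

## A Appendix

### A.1 Bounds for Every Distribution

*Proof of Proposition 1.* The argument is a form of Shannon's rate-distortion bound [cf. Kawabata and Dembo, 1994]. Uniform indices $(i,j)$ would produce the law $\mu_0\otimes\mu_1$. Data processing therefore gives
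$$\mathrm{KL}(\pi_n\|\mu_0\otimes\mu_1)\le2\log n-\mathbb EH(\mathbf P)=(1-\mathcal E)\log n=:I.$$
Let $X_1'$ be a conditionally independent copy of $X_1$ given $X_0$, so that $\mathbb E\|X_1-X_1'\|^2=2V$. By data processing again, the law of $(X_1,X_1')$ has divergence at most $I$ from $\mu_1\otimes\mu_1$. The Donsker–Varadhan inequality and Assumption A give, for $\lambda>0$,
$$-2\lambda V\le I+\log\mathbb Ee^{-\lambda\|Y-Y'\|^2}\le I+\log\big(C_0\Gamma(1+r/2)\lambda^{-r/2}\big).$$
Choosing $\lambda$ so that the right side equals $-r/2$ proves the first claim.

Since $P_{ij}\le1/n$, we have $\pi_n\le n\,\mu_0\otimes\mu_1$. Hence the law of $(X_1,X_1')$ is at most $n\,\mu_1\otimes\mu_1$. Where the conditional variance is at most $v$, Markov's inequality gives $\|X_1-X_1'\|^2\le4v$ with conditional probability at least $1/2$. Assumption A now gives the second claim. ∎

*Proof of Proposition 2.* Let $m(x)=\mathbb E[X_1\mid X_0=x]$. The matrix $\mathbf P$ couples $m_\#\hat\mu_0$ with $\hat\mu_1$, so $\mathbb EW_2^2(m_\#\hat\mu_0,\hat\mu_1)\le V$. The same holds for $\hat\mu_1'$, and the triangle inequality gives the lower bound.

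For the upper bound, fix a map $T$ with $T_\#\mu_0=\mu_1$ and match the points $T(x_i)$ optimally to the $y_j$. Then $V\le\mathbb E\|X_1-T(X_0)\|^2=\mathbb EW_2^2(\hat\mu_1,\hat\mu_1')$. ∎

*Proof of Proposition 3.* Fix the data batch and set
$$F(x_1,\dots,x_n)=\min_{\psi\in\mathbb R^n}\Big\{\sum_i\varepsilon\log\sum_je^{(\langle x_i,y_j\rangle-\psi_j)/\varepsilon}+\sum_j\psi_j\Big\}.$$
This function is convex, and smooth by the implicit function theorem. Its gradient in $x_i$ is $T_i=\sum_jnP_{ij}y_j$. Freezing $\psi$ at its optimum gives a function touching $F$ from above. The Hessian of that function in $x_i$ is a covariance divided by $\varepsilon$ [cf. Chewi and Pooladian, 2023]. Thus $\varepsilon\Delta_{x_i}F\le\sum_jnP_{ij}\|y_j-T_i\|^2$.

Conditioning on the batches and on $i$ can only lower the expected variance. Gaussian integration by parts then yields
$$V_{n,\varepsilon}\ge\mathbb E\sum_{ij}P_{ij}\|y_j-T_i\|^2\ge\frac\varepsilon n\sum_i\mathbb E\langle x_i,T_i\rangle=\varepsilon\,\mathbb E\langle X_0,X_1\rangle .$$

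Next,
$$\mathbb E\langle X_0,X_1\rangle\ge L_{n,\varepsilon}:=\mathbb E\max_{\mathbf P}\Big\{\sum P_{ij}\langle x_i,y_j\rangle-\varepsilon\,\mathrm{KL}(\mathbf P\|\mathbf 1/n^2)\Big\}.\tag{1}$$
The quantity $L_{n,\varepsilon}$ is nondecreasing in $n$: average the optimizers over all pairs of sub-batches of a given size, and use the joint convexity of KL.

For $n=2$, direct maximization gives $L_{2,\varepsilon}=\mathbb E\,\varepsilon\log\cosh(a/\varepsilon)$ with $a=\langle x_1-x_2,y_1-y_2\rangle/4$. Write $a=g\|y_1-y_2\|/\sqrt8$ with $g$ standard normal and independent of the data, so that $|a|\le|g|$. Since $\log\cosh u\ge\sqrt{1+u^2}-1\ge u^2/(2+|u|)$,
$$L_{2,\varepsilon}\ge\frac{\operatorname{Var}(\mu_1)}4\,\mathbb E\frac{g^2}{2\varepsilon+|g|}\ge\frac{c\operatorname{Var}(\mu_1)}{1+\varepsilon}.\qquad∎$$

### A.2 A Light Sheet Between Two Heavy Sheets

We prove Theorem 4. The construction was suggested by the use of three-atom targets in stability counterexamples [OpenAI, 2026].

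Constants in this subsection depend on $r$ and $p$, and $n$ is large. Extra noise coordinates do not affect the rule, so we take $d=p+1$. We build $\mu_1$ in $\{-1,0,1\}\times[0,1]^p$. Rescaling it into the unit ball multiplies $V$ and $\varepsilon$ by constants.

**Lemma 8.** *Let $a,b,b_0\in\mathbb R^p$, $\kappa>0$ and $\delta,\vartheta\ge0$. Suppose that for each signed coordinate vector $e$ there are $a_e,b_e$ and $\kappa_e\ge\kappa$ with*
$$\langle a-a_e,b-b_e\rangle\ge-\delta,\qquad\|a_e-a-\kappa_ee\|_1\le\kappa_e/2,\qquad\|b_e-b_0\|_\infty\le\vartheta .$$
*Then $\|b-b_0\|_\infty\le3\vartheta+2\delta/\kappa$.*

*Proof.* Choose $e$ with $\langle e,b-b_0\rangle=\|b-b_0\|_\infty$. Then
$$\delta\ge\langle a_e-a,b-b_0\rangle-\langle a_e-a,b_e-b_0\rangle\ge\tfrac12\kappa_e\|b-b_0\|_\infty-\tfrac32\kappa_e\vartheta.\qquad∎$$

**The distribution.** Put $\rho=2^{-p/r}\le1/2$ and $\theta=\rho^2/(40p)$. For an integer $k$ let
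$$m=2^k,\qquad\lambda=\rho^k,\qquad N=m^p,\qquad\sigma=\lambda/m=N^{-1/s_0}.$$
Take the largest $k$ with $n\sigma/N\ge\log^2n$. Then $n\sigma/N\asymp\log^2n$ and $\sigma\ge n^{-1/(s_0+1)}$.

Let $a_i=\rho^i$ for $i\le k+2$ and $a_i=\theta\rho^i$ for $i>k+2$. Define $Q$ on binary expansions by $Q(\sum_{i\ge1} b_i2^{-i})=\sum_{i\ge1} a_ib_i$. It is nondecreasing because $a_{i+1}\le a_i/2$. Let $T:\mathbb R^p\to[0,1]^p$ apply the normal distribution function and then $Q$ to each coordinate. There is a convex $\varphi$ with $T(\xi)\in\partial\varphi(\xi)$ for all $\xi$.

A *level-$j$ box* is the preimage of a dyadic cube of side $2^{-j}$ under the coordinatewise normal distribution function. The map $T$ sends it into a cube of side $\rho^j$. We use the following boxes.

- *Blocks* are the boxes of level $k$. A block is *central* if its dyadic cube lies in $[1/4,3/4]^p$. There are $N_c=2^{-p}N$ central blocks, and their side lengths lie in $[2/m,4/m]$.
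- *Cells* are the boxes of level $k+2$. In a central block their sides are at least $1/(2m)$. Each cell $c$ is mapped into $u_c+[0,\theta\rho^2\lambda]^p$, where $u_c$ is the image of its lower corner.
- The cells of a block are indexed by $\{0,1,2,3\}^p$, and the *hub* is the cell $(1,\dots,1)$. Its neighbor in direction $e$ satisfies $u_{{\rm hub}+e}=u_{\rm hub}+\kappa_ee$ with $\kappa_e\ge\rho^2\lambda$.

Set $w=N_c/(4\cdot8^pn)\asymp\sigma/\log^2n$. A data point is $y=(v,u)$ with $u=T(\Xi)$, drawn as follows.

- With probability $1-w$ it is *outer*: $v$ is a uniform sign and $\Xi$ is an independent standard Gaussian.
- With probability $w$ it is *middle*: $v=0$ and $\Xi$ is a standard Gaussian conditioned on the hubs of the central blocks.

We write noise points as $x=(t,\xi)\in\mathbb R\times\mathbb R^p$.

For each $j$, the support is covered by $3\cdot2^{jp}$ cubes of side $\rho^j$. This gives (R), and (M) is immediate when $p=r$. In one coordinate, the images of the level-$j$ intervals have length at most $a_j$, and their left endpoints are $a_j$-separated. So an interval of length $\theta\rho^j$ has $Q$-preimage of measure at most $3\cdot2^{-j}$. The law of $u$ is at most $8^p$ times the image of the Gaussian under $T$. Assumption A follows.

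For $\varepsilon\ge\sigma/\log^2n$, the theorem follows from Proposition 3. We now assume $\varepsilon<\sigma/\log^2n$ and prove $V_{n,\varepsilon}\ge w/4$.

**Step 1: near-monotonicity.** By Birkhoff's theorem, we can draw a random perfect matching that pairs $i$ with $j$ with conditional probability $nP_{ij}$. A uniformly chosen pair of this matching has law $\pi_n$. With probability at least $1-1/n$, the matching uses only entries $P_{ij}\ge n^{-4}$. For $\varepsilon>0$, any two of its pairs then satisfy
$$\langle x_i-x_{i'},y_j-y_{j'}\rangle=\varepsilon\log\frac{P_{ij}P_{i'j'}}{P_{ij'}P_{i'j}}\ge-6\varepsilon\log n\ge-\theta\sigma.\tag{2}$$
For $\varepsilon=0$ the left side is nonnegative by optimality.

**Step 2: the average gap is $o(\sigma)$.** Define
$$\mathsf G(x,y)=|t|-tv+\varphi(\xi)+\varphi^*(u)-\langle\xi,u\rangle\ge0 .$$
This differs from $-\langle x,y\rangle$ by functions of one variable. Hence $\sum P_{ij}\mathsf G(x_i,y_j)$ exceeds the average gap of any matching by at most $\varepsilon\log n=o(\sigma)$. Let $\mathcal O$ be the event that all coordinates of all $t,\xi,\Xi$ are at most $L=3\sqrt{\log n}$ in absolute value. It has probability $1-O(1/n)$.

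We compare with a dyadic matching in the style of Ajtai et al. [1984]. At level $j$, classify noise points by $\operatorname{sign}t$ and the box of $\xi$, and outer data points by $v$ and the box of $\Xi$. Start at a level $j_*$ with $2^{j_*p}\asymp n$ and go down to level $0$, matching as many remaining points as possible in each class. Match the rest arbitrarily.

The number of points left over in a class is the absolute difference of its two original counts. So the expected number of pairs formed in a level-$j$ class is $O(nw2^{-jp}+\sqrt{n2^{-jp}})$. Each such pair has
$$\mathsf G\le\langle\xi-\Xi,T(\xi)-T(\Xi)\rangle\le\rho^j\|\xi-\Xi\|_1.$$
After intersection with $[-L,L]^p$, the $\ell_1$-diameters of the level-$j$ boxes sum to at most $2pL2^{j(p-1)}$. The arbitrary pairs number $O(nw+\sqrt n)$ in expectation, and each has $\mathsf G=O(L)$ on $\mathcal O$. The expected average gap on $\mathcal O$ is therefore at most
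$$CL\sum_{j\le j_*}(2^{jp})^{-1/s_0}\Big(w+\sqrt{2^{jp}/n}\Big)\le CL\Big(w+(n^{-1/2}+n^{-1/s_0})\log n\Big)=o(\sigma),$$
where we used $s_0>1$. For the matching of Step 1 we conclude that
$$\mathbb E\Big[\mathbf 1_{\mathcal O}\sum_{\rm pairs}\mathsf G\Big]=o(n\sigma).\tag{3}$$

**Step 3: most blocks are good.** In each cell $c$ of a central block, let the *core* be the cube of half-side $1/(32pm)$ about the center. Let the *satellites* be its $2p$ translates by $e/(8m)$. All these cubes lie at distance more than $1/(16m)$ from the boundary of $c$.

Consider a pair with $1\le|t|\le2$ and $\xi$ in one of these cubes. Call it *regular* if $v=\operatorname{sign}t$ and $\|u-u_c\|_\infty\le\theta\lambda$. If it is not regular, then $\mathsf G\ge\theta\sigma/32$. Indeed, a wrong $v$ gives $\mathsf G\ge1$. A wrong $u$ has a coordinate at distance at least $\theta\lambda/2$ from the corresponding side of $u_c+[0,\theta\rho^2\lambda]^p$. The claim then follows from $\varphi^*(u)\ge\langle\xi',u\rangle-\varphi(\xi')$ with $\xi'=\xi+e/(16m)$, for the corresponding direction $e$.

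Since $n\sigma/N\ge\log^2n$, Chernoff's bound and a union bound over a grid of intervals give the following with probability $1-O(1/n)$. For every core or satellite $U$, and every interval $I\subset[-2,2]$ of length at least $\theta\sigma$, the set $I\times U$ contains at least $c\,n|I|/N>\log n$ noise points. Let $\mathcal O'$ be the event that this, $\mathcal O$ and (2) all hold.

Call a central block *bad* if either of the following occurs, and *good* otherwise:

1. one of its sets $\pm[1,2]\times U$ contains no noise point of a regular pair;
2. more than $\log n$ noise points with $\xi$ in the block are matched to middle points.

On $\mathcal O'$, a block of the first kind contributes at least $c\,n\sigma/N$ to the sum in (3). The expected number of blocks of the second kind is at most $nw/\log n$. So the expected number of bad blocks on $\mathcal O'$ is $o(N)$.

Let $n_B$ count the middle points whose $\Xi$ lies in block $B$. It is binomial with mean at most $1$, so $\mathbb E\sum_Bn_B^2\le2N$. By Cauchy–Schwarz,
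$$\mathbb E\Big[\mathbf 1_{\mathcal O'}\sum_{B\text{ bad}}n_B\Big]=o(N)=o(nw).\tag{4}$$

**Step 4: middle points of good blocks are matched locally.** Work on $\mathcal O'$. Let $(t,\xi)$ be matched to a middle point $(0,u)$ whose $\Xi$ lies in a good block with center $\xi_B$. We claim that
$$\|\xi-\xi_B\|_\infty\le7/m.\tag{5}$$

Fix a direction $e$ and let $c={\rm hub}+e$. There is a pair $((t',\xi'),(v',u'))$ with $\xi'$ in the core of $c$, $v'=\pm1$, and $v'(t'-t)\le\theta\sigma$:

- If $|t|>2$, take a regular pair with $v'=\operatorname{sign}t$.
- If $|t|\le2$, more than $\log n$ noise points over this core have $|t'-t|\le\theta\sigma$. One of them is matched to an outer point.

By (2), this pair satisfies $\langle\xi-\xi',u-u'\rangle\ge-2\theta\sigma$.

Each satellite of $c$ carries a regular pair with the same value $v'$. For two pairs with equal $v$, the $t$-term in (2) vanishes. Apply Lemma 8 with $(a,b,b_0)=(\xi',u',u_c)$, $\kappa=1/(8m)$, $\delta=\theta\sigma$ and $\vartheta=\theta\lambda$. It gives $\|u'-u_c\|_\infty\le19\theta\lambda$, and hence
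$$\|u'-u-\kappa_ee\|_1\le20p\theta\lambda\le\kappa_e/2.$$

We now have one such pair for each $e$. Apply Lemma 8 again with $(a,b,b_0)=(u,\xi,\xi_B)$, $\kappa=\rho^2\lambda$, $\delta=2\theta\sigma$ and $\vartheta=2/m$. This gives (5).

**Step 5: conclusion.** Let $E$ be the event that the sampled data point is a middle point and that (5) holds for its block. We have $\mathbb P(v=0)=w$. By (4) and Step 4, $\mathbb P(v=0,E^c)\le o(w)+O(1/n)\le w/4$.

The rows of $\mathbf P$ have equal sums, so $X_0$ is independent of the data batch. At most $8^p$ central blocks satisfy (5) for a given $\xi$. Therefore
$$\mathbb P(E\mid X_0)\le8^pnw/N_c=1/4.$$

Put $a=\mathbb P(v=0\mid X_0)$. On $\{a>1/2\}$ we have $a\le2(a-1/4)\le2\,\mathbb P(v=0,E^c\mid X_0)$. Hence $\mathbb E[a\mathbf 1_{a>1/2}]\le w/2$, and
$$V_{n,\varepsilon}\ge\mathbb E\operatorname{Var}(v\mid X_0)\ge\mathbb E[a(1-a)]\ge\tfrac12\mathbb E[a\mathbf 1_{a\le1/2}]\ge w/4.\qquad∎$$

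### A.3 The Cost of Revealing One Noise Point

In this subsection and the next, we assume the hypotheses of Theorem 7. The symbols $C$ and $\lesssim$ refer to universal constants.

Let $\nu=\sum_j\nu_j\delta_{y_j}$ be finitely supported in $K$, with positive weights. The atoms need not be distinct. Eliminating $f$ from the dual gives $\mathrm{OT}(\alpha,\nu)=H(\nu)-\Phi(\alpha,\nu)$, where $H(\nu)=-\sum\nu_j\log\nu_j$ and
$$\Phi(\alpha,\nu)=\min_\beta\Big\{\int\log\sum_je^{\langle x,y_j\rangle/\varepsilon+\beta_j}\,d\alpha(x)-\nu(\beta)\Big\}.\tag{6}$$
The function $\Phi$ is jointly concave. Take $\beta$ optimal for $(\mu,\nu)$, and let $q_j(x)\propto e^{\langle x,y_j\rangle/\varepsilon+\beta_j}$ sum to one over $j$. The optimal plan is $\pi(dx,j)=q_j(x)\mu(dx)$. Let $\pi^j=q_j\mu/\nu_j$ be its conditional law given $j$.

Put $\omega(z)=e^{-z}-1+z$. This function is convex and satisfies
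$$|z|\le\sqrt{2\omega(z)}+\omega(z).\tag{7}$$
For $z\le0$ this follows from $\omega\ge z^2/2$. For $z>0$ it follows from $(1-e^{-z})^2\le2\omega(z)$, which is checked by differentiating.

For a vector $b$, define
$$h(x)=h_b(x)=\log\sum_jq_j(x)e^{b_j},\qquad\Delta=\mu(h)-\nu(b)=\int\omega(h(x)-b_j)\,d\pi\ge0 .$$
Let $\varrho_t(x)=\sup_b\{t(\mu(h)-h(x))-\Delta\}$. Substituting $\beta+b$ in (6) and averaging over $x$ gives
$$\Phi(\mu,\nu)-\int\Phi\big((1-t)\mu+t\delta_x,\nu\big)\,d\mu(x)=\int\varrho_t\,d\mu.\tag{8}$$

**Lemma 9.** *Let $\ell\ge\log(2\Lambda)$. Then $\int\varrho_t\,d\mu\lesssim\ell^2\Lambda^st^2$ in each of the following cases:*

- *(a) $\Lambda e^{-\ell}\le t\le1$;*
- *(b) $\min_j\nu_j\ge2e^{-\ell}$ and $t>0$ is sufficiently small.*

*Proof.* We compare $h(x)$ with $\mu(h)$ through averages over a growing chain of neighborhoods.

**Step 1: neighborhoods.** Let $q_j^*=\max_\Omega q_j$, attained at $x_j^*$, and put $G(x,j)=\log(q_j^*/q_j(x))\ge0$. Then
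$$G(x,k)+G(x',j)=G(x,j)+G(x',k)+\langle x-x',y_j-y_k\rangle/\varepsilon.\tag{9}$$
Take $x=x_j^*$ and any $k$ with $q_k(x')\ge q_k(x)$. Since $\mathcal N(\Lambda\varepsilon)=1$, this shows $G\le\Lambda$. Hence $q_j\ge e^{-\Lambda}\nu_j$, and Jensen's inequality gives
$$\mu(h)-h(x)\le\Delta+\Lambda.\tag{10}$$

Suppose $(x_j^*,y_j)$ and $(x_k^*,y_k)$ lie in the same set of the cover at scale $\varepsilon$. Then (9) gives $q_k^*\le e\,q_k(x_j^*)$. Summing over $k$ within each set, we obtain
$$S:=\sum_kq_k^*\le e\Lambda^s.$$
Let $Z_j=\nu_j/q_j^*\ge\nu_j$, so that $\pi^j=e^{-G(\cdot,j)}\mu/Z_j$ and $\sum\nu_j/Z_j=S$. Let $\mathcal G=\{(x,j):G(x,j)\le\ell\}$. Then
$$\pi^j(G(\cdot,j)>\ell)\le e^{-\ell}/Z_j,\qquad\pi(\mathcal G^c)\le Se^{-\ell}.$$

We use the scales $R=4\ell,8\ell,\dots$, up to the first one that is at least $\Lambda$. There are at most $2\ell$ of them. For $z=(x,j)$ define
$$A_R(z)=\{(x',k):G(x',j)\le R,\ G(x,k)\le R\},\qquad v_R(z)=\pi(A_R(z)),\qquad W(z)=\sum_R\frac R{v_R(z)}.$$
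These sets increase with $R$, and the last one is the whole space. By (9), two points of $\mathcal G$ in the same set of the cover at scale $R\varepsilon/2$ lie in each other's $A_R$. Making the cover disjoint, we get $\int_{\mathcal G}v_R^{-1}d\pi\le\mathcal N(R\varepsilon/2)$. Since $s\ge1$,
$$\int_{\mathcal G}W\,d\pi\le\sum_R(R+2\Lambda^s)\lesssim\ell\Lambda^s.\tag{11}$$

**Step 2: a local Poincaré inequality.** We localize the concavity argument of Delalande [2021]. Fix $j$ and $R$. The function $(\tau,x)\mapsto G(x,j)+h_{\tau b}(x)$ is a log-sum-exp of affine functions, so it is convex. Marginals of log-concave functions are log-concave [Prékopa, 1973]. Hence
$$\tau\mapsto\log\int e^{-(G(\cdot,j)+h_{\tau b})/R}d\mu$$
is concave.

Let $\mathfrak m\propto e^{-G(\cdot,j)/R}\mu$ be a probability measure, let $\bar b=\sum_kq_kb_k\le h$, and let $c=\mathfrak m(\bar b)$. Comparing the value at $\tau=1$ with the tangent at $0$ gives $\mathfrak m(e^{-(h-c)/R})\le1$. Thus $\mathfrak m(\omega((h-c)/R))\le\mathfrak m(h-\bar b)/R$. Since $G\ge0$ and $\mu(h-\bar b)=\Delta$,
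$$\int\omega\Big(\frac{h-c}R\Big)e^{-G(\cdot,j)/R}d\mu\le\frac\Delta R .$$
Let $\alpha,\alpha'$ be probability measures that are both at most $(e/v)\,e^{-G(\cdot,j)/R}\mu$. Jensen's inequality and (7), applied to $\alpha(h)-c$ and to $\alpha'(h)-c$, give
$$|\alpha(h)-\alpha'(h)|\le6\big(\sqrt{R\Delta/v}+\Delta/v\big).\tag{12}$$

Suppose $W(z)<\infty$, and let $a_R(z)$ be the $\pi$-average of $h(x')$ over $A_R(z)$. Inequality (12) at scale $2R$, with $v=v_R(z)$, bounds $|a_R(z)-a_{2R}(z)|$. Summing over scales and using Cauchy–Schwarz,
$$|\mu(h)-a_R(z)|\lesssim\sqrt{\ell W(z)\Delta}+\ell\Delta/v_R(z).\tag{13}$$

**Step 3: heavy atoms.** Let $\delta\in(0,1)$ be a universal constant, chosen in Step 5. If $t>\delta/\ell$, then (10) gives $\varrho_t\le t\Lambda\le t^2\ell\Lambda^s/\delta$. We may therefore assume $t\le\delta/\ell$.

If $Z_j\ge2e^{-\ell}$, then $\pi^j(G\le\ell)\ge1/2$. Choose $z_j\in\mathcal G$ with second coordinate $j$ and $W(z_j)\le2\int_{G\le\ell}W(\cdot,j)\,d\pi^j$. Put $W_j=W(z_j)+4\ell/Z_j$. By (11), the sum of $\nu_jW_j$ over these $j$ is $\lesssim\ell\Lambda^s$.

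Call $j$ *heavy* if $Z_j\ge2e^{-\ell}$ and $tW_j\le\delta$, and *light* otherwise. In case (b), every atom is heavy for small $t$. In case (a), Markov's inequality gives
$$\nu(\text{light})\le2e^{-\ell}S+Ct\ell\Lambda^s/\delta\lesssim t\ell\Lambda^s/\delta.\tag{14}$$

Let $\Delta_j=\int\omega(h-b_j)\,d\pi^j$, so that $\sum\nu_j\Delta_j=\Delta$. For heavy $j$ we make three comparisons:

- $\mu(h)$ with $a_{4\ell}(z_j)$, by (13);
- $a_{4\ell}(z_j)$ with $\pi^j(h)$, by (12) with $R=4\ell$ and $v=\min\{Z_j,v_{4\ell}(z_j)\}$;
- $\pi^j(h)$ with $b_j$, by Jensen's inequality and (7).

Together they give
$$\mu(h)-b_j\le C\big(\sqrt{\ell W_j\Delta}+W_j\Delta+\sqrt{\Delta_j}+\Delta_j\big).$$
Multiply by $q_j(x)$ and sum over heavy $j$, using $q_j\le q_j^*\le\nu_jW_j$ and Cauchy–Schwarz. Use also
$$\sum_{\rm heavy}q_j(b_j-h)\le\sum_{\rm heavy}q_j(e^{b_j-h}-1)\le\sum_{\rm light}q_j.$$
The result is
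$$\sum_{\rm heavy}q_j(x)\big(\mu(h)-h(x)\big)\le C\Big(\ell\Delta\sum_{\rm heavy}q_j(x)W_j\Big)^{1/2}+\frac{C\delta\Delta}t+\sum_{\rm light}q_j(x).\tag{15}$$

**Step 4: light atoms.** This step is needed only in case (a). Let $z=(x,j)\in\mathcal G$ have $W(z)<\infty$, which holds $\pi$-a.e. on $\mathcal G$. Let $R$ be the first scale with $v:=v_R(z)\ge t\ell/\delta$. Either $R=4\ell$, or the preceding scale failed this test. In both cases
$$R\le4\ell+2t\ell W(z)/\delta.$$
Also $\log(1/v)\le\ell\le R$. Since $q_k(x)\ge\nu_ke^{-G(x,k)}$, Jensen's inequality and (7) give
$$h(x)\ge\log\int_{A_R(z)}e^{b_k-R}\,d\pi\ge-2R+\frac1v\int_{A_R(z)}b_k\,d\pi\ge-2R+a_R(z)-\sqrt{2\Delta/v}-\Delta/v .$$
With (13), this yields
$$\mu(h)-h(x)\le C\Big(\ell+\frac{t\ell W(z)}\delta+\sqrt{\ell W(z)\Delta}+\frac{\delta\Delta}t\Big).\tag{16}$$

**Step 5: summation.** Define
$$\overline W(x)=\sum_{\rm heavy}q_j(x)W_j+\sum_{\rm light}q_j(x)\,W(x,j)\,\mathbf 1_{\mathcal G}(x,j).$$
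It does not depend on $b$, and $\int\overline W\,d\mu\lesssim\ell\Lambda^s$. For each light $j$, weight by $q_j(x)$ the bound (16) if $(x,j)\in\mathcal G$, and the bound (10) otherwise. Adding these to (15) gives, for a.e. $x$ and all $b$,
$$\mu(h)-h(x)\le C\sqrt{\ell\overline W\Delta}+\frac{C\delta\Delta}t+\frac{Ct\ell\overline W}\delta+\sum_{\rm light}q_j(x)\big(C\ell+\Lambda\mathbf 1_{\mathcal G^c}(x,j)\big).$$
Fix $\delta$ with $C\delta\le1/2$. Multiply by $t$, subtract $\Delta$, and maximize over $\Delta\ge0$:
$$\varrho_t(x)\lesssim t^2\ell\,\overline W(x)+t\sum_{\rm light}q_j(x)\big(\ell+\Lambda\mathbf 1_{\mathcal G^c}(x,j)\big).$$
In case (b) the sum is empty. In case (a), integrate using (14) and $\Lambda\pi(\mathcal G^c)\le tS$. ∎

### A.4 Sampling Both Batches

*Proof of Theorem 7.* We first reduce the divergence to the bias, and then treat each batch separately.

**From bias to divergence.** A closely related reduction appears in arXiv:2612.36049. Let $e^{\langle x,y\rangle/\varepsilon+f+g}$ be the density of $\pi$, and let $\tilde\pi$ be the measure with this density relative to $\hat\mu\otimes\hat\nu$. Then $\mathbb E\tilde\pi=\pi$. Let $\hat\pi$ be the batch plan. For bounded $u$, the inequality $au-e^u+a\le a\log a$ gives
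$$\hat\pi(u)-\tilde\pi(e^u)+1\le\int\log\frac{d\hat\pi}{d\tilde\pi}\,d\hat\pi=\mathrm{OT}(\hat\mu,\hat\nu)-\hat\mu(f)-\hat\nu(g).$$
Take expectations and then the supremum over $u$. This proves the first inequality of the theorem.

**Sampling the noise.** We reveal one point at a time and re-solve, as in online allocation [cf. Lueker, 1998]. The unrevealed part of the source then stays log-concave.

Fix finitely many atoms in $K$. Let $e_i$ be the supremum, over positive probability vectors $\nu'$ on these atoms, of $i\,\mathbb E[\Phi(\mu,\nu')-\Phi(\hat\mu_i,\nu')]$. Here $\hat\mu_i$ is the empirical measure of $x_1,\dots,x_i$, and $e_0=0$.

Given $x_i$, solve (6) for the source $\alpha=(1-1/i)\mu+\delta_{x_i}/i$ and the target $\nu'$. Let $q$ be the resulting softmax, and put $\kappa=q(x_i)$ and $\nu''=\int q\,d\mu$. By stationarity, the same $\beta$ is optimal for $(\delta_{x_i},\kappa)$ and for $(\mu,\nu'')$. This and concavity give
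$$i\,\Phi(\alpha,\nu')=\Phi(\delta_{x_i},\kappa)+(i-1)\Phi(\mu,\nu''),\qquad i\,\Phi(\hat\mu_i,\nu')\ge\Phi(\delta_{x_i},\kappa)+(i-1)\Phi(\hat\mu_{i-1},\nu'').$$
The vector $\nu''$ is positive and independent of $\hat\mu_{i-1}$. Apply (8) and Lemma 9(a) with $t=1/i$ and $\ell=\log(2n\Lambda)$. We obtain $e_i\le e_{i-1}+C\ell^2\Lambda^s/i$ for $i\le n$. Using this conditionally on the data batch,
$$\mathbb E\,\mathrm{OT}(\hat\mu,\hat\nu)-\mathbb E\,\mathrm{OT}(\mu,\hat\nu)\lesssim\Lambda^s\log^3(n\Lambda)/n.\tag{17}$$

**Sampling the data.** Fix $y_1,\dots,y_m\in K$, and let $F(w)=\mathrm{OT}(\mu,\sum w_j\delta_{y_j})$ on the simplex. This function is convex and Lipschitz, and it is smooth in the interior. Put $\Sigma_w=\operatorname{diag}w-ww^\top$ and $\mathcal T(w)=\operatorname{tr}(\Sigma_w\nabla^2F)\ge0$. We claim that
$$\mathcal T(w)\lesssim\Lambda^s\log^2(2\Lambda/\min_jw_j).\tag{18}$$

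Let $(u_k)$ be an orthonormal basis of the mean-zero vectors in $L^2(w)$ that diagonalizes the form $b\mapsto\int\bar b^{\,2}d\mu$. Its eigenvalues $\lambda_k$ lie in $[0,1)$, because every $q_j$ is positive. The Hessian of the objective in (6) has eigenvalues $1-\lambda_k$ in this basis. By Legendre duality, the second derivative of $F=H-\Phi$ along $(w_ju_k(j))_j$ is $(1-\lambda_k)^{-1}-1$. The outer products of these directions sum to $\Sigma_w$, so $\mathcal T=\sum_k\lambda_k/(1-\lambda_k)$.

On the other hand, replacing $b$ by $tb$ in the definition of $\varrho_t$ and expanding gives
$$\liminf_{t\to0}\frac{\varrho_t(x)}{t^2}\ge\frac12\sum_k\frac{\bar u_k(x)^2}{1-\lambda_k}.$$
The right side integrates to $\mathcal T/2$. Fatou's lemma and Lemma 9(b) prove (18).

Let $\mathbf w$ be uniform on the simplex, let $\mathbf w'$ be uniform on its boundary, and let $o$ be its center. The divergence theorem for the field $(w-o)F$ gives
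$$\mathbb E\langle\nabla F(\mathbf w),\mathbf w-o\rangle=(m-1)\big(\mathbb EF(\mathbf w')-\mathbb EF(\mathbf w)\big).$$
The field $\Sigma_w\nabla F$ has divergence $\mathcal T-m\langle\nabla F,w-o\rangle$ along the simplex. Its $j$-th component is $O(w_j)$, so its flux through the boundary of $\{\min_jw_j\ge\eta\}$ tends to $0$ with $\eta$. Therefore
$$\mathbb EF(\mathbf w')-\mathbb EF(\mathbf w)=\frac{\mathbb E\mathcal T(\mathbf w)}{m(m-1)}\lesssim\frac{\Lambda^s\log^2(m\Lambda)}{m^2},\tag{19}$$
where we used $\mathbb P(\min_j\mathbf w_j\le\eta)\le m^2\eta$.

Now draw the $y_j$ independently from $\nu$, and set $B_m=\mathbb EF(\mathbf w)$. These random weights are those of the Bayesian bootstrap [Rubin, 1981]. Each face of the simplex omits one atom, so (19) bounds $B_{m-1}-B_m$. As $m\to\infty$, the measure $\sum\mathbf w_j\delta_{y_j}$ tends to $\nu$ in expected $W_1$ distance, so $B_m\to\mathrm{OT}(\mu,\nu)$. Convexity gives $\mathbb E\,\mathrm{OT}(\mu,\hat\nu)\le B_n$. Summing (19) over $m>n$,
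$$\mathbb E\,\mathrm{OT}(\mu,\hat\nu)-\mathrm{OT}(\mu,\nu)\lesssim\Lambda^s\log^2(n\Lambda)/n .$$
Adding (17) completes the proof. ∎

### A.5 From the Bias to the Conditional Variance

Constants now depend only on $A$ and $r$. Since $V_{n,\varepsilon}\le1$, it suffices to prove Theorem 5 for large $n$ and $\varepsilon\ge1/n$.

**Lemma 10.** *Under Assumption B, there are a compact convex set $\Omega$ with $\gamma(\Omega)\ge1-n^{-3}$ and a number $D\in[2,C\sqrt{\log n}]$ such that $\mathcal N(\eta)\le\max\{1,(D/\eta)^s\}$ for all $\eta\ge1/n$.*

*Proof.* Suppose $U\subset\mathbb R^d$ lies in the ball of radius $t\in[n^{-2},C]$ and is covered by $(C/\delta)^C$ balls of each radius $\delta\le1$. By Dudley's entropy bound and Gaussian concentration, $\sup_{u\in U}|\langle x,u\rangle|$ has $L^2(\gamma)$ norm $O(t\sqrt{\log(2+1/t)})$. It is also $O(t\sqrt{\log n})$ outside a set of measure $n^{-4}$. We let $\Omega$ be a large closed ball intersected with $O(\log n)$ constraints of this kind. Put $L=C\sqrt{\log n}$.

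*Case (R).* For each dyadic $t\in[n^{-2},2]$, require $|\langle x,y-y'\rangle|\le Lt$ for all $y,y'\in K$ with $\|y-y'\|\le t$. If $B\subset K$ has diameter at most $t$, then $\langle x-x',y-y'\rangle\le2Lt$ on $\Omega\times B$. Hence $\mathcal N(\eta)\le(4AL/\eta)^r$ for $1/n\le\eta\le4L$, and $\mathcal N(\eta)=1$ for larger $\eta$.

*Case (M).* Require $|\langle x,a\rangle|\le L$ for all $a\in K-K$ and all $a$ of the form $Df(u)e$ or $D^2f(u)[e,e]$, where $f$ is a chart and $\|e\|\le1$. Then $\mathcal N(\eta)=1$ for $\eta\ge2L$.

For $y=f(u)$, use the Minty-type coordinate $\zeta=Df(u)^\top x+2Lu\in\mathbb R^r$. For two points in the same chart, Taylor's formula at $u$ and at $u'$ gives
$$\langle x-x',y-y'\rangle\le\langle\zeta-\zeta',u-u'\rangle-L\|u-u'\|^2\le\frac{\|\zeta-\zeta'\|^2}{4L}.$$
Since $\|\zeta\|\le CL$, for $\eta\le2L$ the range of $\zeta$ is covered by $(CL/\eta)^{r/2}$ closed sets of diameter $2\sqrt{L\eta}$. Summing over the charts proves the claim. ∎

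*Proof of Theorem 5.* Let $\mu$ be $\gamma$ conditioned on $\Omega$, and let $\pi$ be the entropic plan of $(\mu,\mu_1)$. Its conditional law given $x$ is proportional to $e^{\langle x,y\rangle/\varepsilon+g(y)}\mu_1(dy)$, which makes sense for all $x\in\mathbb R^d$. If $m(x)$ is its mean, then its variance is $\varepsilon\operatorname{div}m(x)$. Gaussian integration by parts gives
$$\int\|y-m(x)\|^2d\pi\le\frac\varepsilon{\gamma(\Omega)}\int\langle x,m(x)\rangle\,d\gamma .$$

The measure $\gamma(\Omega)\pi+\gamma|_{\Omega^c}\otimes\mu_1$ couples $\gamma$ and $\mu_1$. Hence
$$\int\langle x,m(x)\rangle\,d\gamma\le M(\mu_1)+\int_{\Omega^c}\sup_{a\in K-K}\langle x,a\rangle\,d\gamma\le M(\mu_1)+Cn^{-3/2},$$
by Cauchy–Schwarz and Dudley's bound. Dudley's bound also gives $M(\mu_1)\le C$. Thus the function $\chi(x,y)=\|y-m(x)\|\le2$ satisfies $\pi(\chi^2)\le\varepsilon M(\mu_1)+C/n$.

Let $\pi_n^\mu$ be the batch Sinkhorn coupling with source $\mu$. A Gaussian batch lies in $\Omega$ with probability at least $1-n^{-2}$, so $V_{n,\varepsilon}\le\pi_n^\mu(\chi^2)+4n^{-2}$. The triangle inequality and the bound $\int(\sqrt{d\pi_n^\mu}-\sqrt{d\pi})^2\le\mathrm{KL}(\pi_n^\mu\|\pi)$ give
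$$\sqrt{\pi_n^\mu(\chi^2)}\le\sqrt{\pi(\chi^2)}+2\sqrt{\mathrm{KL}(\pi_n^\mu\|\pi)}.$$
By Lemma 10 and Theorem 7 with $\Lambda=D/\varepsilon$, the divergence is at most $C(\log n)^{3+s/2}/(n\varepsilon^s)$. ∎

*Proof of Corollary 6.* For the upper bounds in parts 1 and 2, take $\varepsilon=n^{-1/(s+1)}$ in Theorem 5.

When $s>1$, the lower bounds follow from Theorem 4, with $p=r$ in case (M) and $p$ arbitrarily large in case (R). When $s=1$, let $\mu_1$ be an equal mixture of two separated copies of the uniform measure on an $r$-dimensional cube or self-similar Cantor set. The numbers of points that two batches place in the first copy differ by order $\sqrt n$ in expectation. Proposition 2 then gives $V\ge cn^{-1/2}$ for every rule.

In part 3, Theorem 5 gives $\limsup V_{n,\varepsilon}/\varepsilon\le M(\mu_1)$. For fixed $n_0\le n$, Proposition 3 and (1) give
$$V_{n,\varepsilon}/\varepsilon\ge L_{n_0,\varepsilon}\ge L_{n_0,0}-\varepsilon\log n_0.$$
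Finally, $L_{n_0,0}\to M(\mu_1)$ as $n_0\to\infty$, because empirical measures converge in mean square for $W_2$. ∎
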